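# A SHORT PROOF OF THE EXACT COST OF EXPOSURE-WEIGHTED RISK CERTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Planning a risk audit requires knowing how often a safe policy can pass it. For risk per unit of exposure, Anonymous (2027) showed that the best worst-case power is attained by rounding each observation to one of three points and applying a likelihood-ratio test. We give a shorter, self-contained proof of this theorem in its full parameter range. The rounded test behaves identically on all populations with the same mean exposure and risk, so we analyze it on the population whose observations are constant. There, raising the risk can only lower the statistic. This proves validity without the distribution of the counts, a conditioning argument, or separate boundary cases. The same substitution gives a short proof of the sample requirement $\Theta(\log(1/\delta)/[\mu\,\mathrm{kl}(r,\alpha)])$ at mean exposure $\mu$, risk $r$, cap $\alpha$, and level $\delta$. One bound on an expected p-value replaces three tail bounds and a midpoint entropy lemma. It also lowers the sufficient budget in the original zero-risk example from 360 observations to 44.

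## 1 INTRODUCTION

The decisions of a deployed model rarely carry equal stakes. If nine loans of 1,000 dollars are repaid and one loan of 21,000 dollars defaults, then 10% of the loans have failed, but they hold 70% of the capital. An auditor who cares about capital must therefore certify a ratio, namely expected erroneous exposure over expected exposure. Before collecting data, the auditor needs to know how many observations such a certificate takes.

Anonymous (2027) answers this question. Their main result, Theorem 2 of that paper, identifies the optimal worst-case power at each sample size, and their Corollary 3 gives the order of the resulting budget. Both proofs work with the counts of retained and erroneous units. The first writes down their joint law, conditions on the retained count, and couples the resulting binomial variables. The second controls three binomial tails and compares their exponents.

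We shorten both arguments by choosing the population on which to compute. Rounding erases every feature of a population except its mean exposure $\mu$ and its risk $q$. We may therefore assume that every observation has exposure exactly $\mu$ and loss exactly $q$. The risk is then simply a threshold against which the test compares its own coins, and its effect can be read from the definition of the test.

The paper makes two contributions:

- **A shorter proof of the exact theorem.** The constant population gives validity, and one pointwise inequality gives optimality in both the original and the three-point problem (Section 4). The argument needs no change at zero risk, full exposure, or an empty sample.
- **A shorter proof of the sample requirement.** Markov's inequality, applied to the p-value itself, gives a closed-form failure bound for the implementable sampling test (Section 5). The rate follows, including its uniformity over caps $\alpha\le1/2$.

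## 2 Related Work

The closest work is Anonymous (2027), to whom the problem, both tests, Theorem 1, and the rate in Corollary 3 are due. We reprove these results without using any lemma from that paper. Its reduction follows Schlag (2007), who solves minimax problems for bounded means by mean-preserving randomization and shows that binary populations are least favorable. We keep that reduction, which is part of the theorem's statement, and the optimality inequality of Neyman & Pearson (1933).

Extending a likelihood-ratio test from a least favorable pair to composite hypotheses is classical, as is proving monotonicity with common uniform variables (Huber, 1965; Lehmann & Romano, 2005). Anonymous (2027) builds such a coupling for each value of the retained count. Our observation is that the rounding already is such a coupling when it is applied to constant data. Point masses also appear alongside endpoint laws in Arnold & Clerico (2026), as extremal alternatives for the relative growth of e-values.

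Expected p-values were studied by Dempster & Schatzoff (1965) and Sackrowitz & Samuel-Cahn (1999). We use their representation as a comparison of two independent statistics and bound it by an exponential moment (Chernoff, 1952). The resulting exponent is of the Hellinger type familiar from optimal tests between two fixed laws (Pensia et al., 2024; Bruno et al., 2026). Our lower bound is the standard relative-entropy argument, also used by Anonymous (2027), written in the variational form associated with Donsker & Varadhan (1975).

## 3 Populations, Tests, and Rounding

We first fix the statistical problem and the randomization that both tests share. As in Anonymous (2027), the policy is frozen before certification, and all statements are conditional on its development.

The data are $n$ i.i.d. pairs $(e_i,L_i)\in[0,1]^2$ of exposure and unit loss, with $L_i=0$ when $e_i=0$. For $\mu\in(0,1]$ and $q\in[0,1]$, let $\mathcal P_{\mu,q}$ be the set of all such laws with $\mathbb Ee=\mu$ and $\mathbb E[eL]=\mu q$. Throughout,

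$$\alpha,\delta\in(0,1),\qquad 0<\mu\le1,\qquad 0\le r<\alpha,\qquad n\in\mathbb N_0.$$

A test is a measurable function $\phi$ of the sample with values in $[0,1]$, interpreted as the probability of certifying. It is *valid* if $\mathbb E_P\phi\le\delta$ for every $P\in\mathcal P_{\mu,q}$ with $q\ge\alpha$. The quantity of interest is

$$\mathcal V_n(\mu,r)=\sup_{\phi\text{ valid}}\ \inf_{P\in\mathcal P_{\mu,r}}\mathbb E_P\phi.\tag{1}$$

Two members of $\mathcal P_{\mu,q}$ will be used. The *constant population* is the point mass at $(\mu,q)$. The *three-point population* $Q_q$ gives masses $1-\mu$, $\mu(1-q)$, and $\mu q$ to the points of $\mathcal Y=\{(0,0),(1,0),(1,1)\}$, in that order. We write $\mathbb E_q$ and $\Pr_q$ for expectation and probability under $Q_q^{\otimes n}$.

To round the sample, take uniform variables $U_i,V_i$ on $[0,1)$, independent of each other and of the data, and set

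$$T_i=\mathbf 1\{U_i<e_i\},\qquad B_i=T_i\mathbf 1\{V_i<L_i\},\qquad Y_i=(T_i,B_i)\in\mathcal Y.\tag{2}$$

The retained count is $N=\sum_iT_i$, and the error count is $K=\sum_iB_i$.

## 4 The Exact Power from a Constant Population

The optimal statistic is a function of the two counts, but it is easier to study one factor at a time. Put

$$w(0,0)=1,\qquad w(1,0)=\frac{1-r}{1-\alpha},\qquad w(1,1)=\frac r\alpha,$$

and define on $\mathcal Y^n$

$$\Lambda(Y)=\prod_{i=1}^nw(Y_i)=\Big(\frac r\alpha\Big)^K\Big(\frac{1-r}{1-\alpha}\Big)^{N-K},\qquad \psi^\star=\mathbf 1\{\Lambda>c\}+\theta\,\mathbf 1\{\Lambda=c\}.\tag{3}$$

Empty products and $0^0$ equal one. Let $\phi^\star$ be the test that rounds the data and applies $\psi^\star$, that is, the average of $\psi^\star(Y)$ over the coins.

**Theorem 1** (Exact minimax power; Anonymous, 2027, Theorem 2)**.** *There exist $c\ge0$ and $\theta\in[0,1]$ with $\mathbb E_\alpha\psi^\star=\delta$. For every such pair, $\mathbb E_q\psi^\star$ is nonincreasing in $q\in[0,1]$, and*

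$$\mathcal V_n(\mu,r)=\max_{\substack{\psi:\mathcal Y^n\to[0,1]\\ \sup_{q\in[\alpha,1]}\mathbb E_q\psi\le\delta}}\mathbb E_r\psi=c\delta+\mathbb E_\alpha(\Lambda-c)_+.\tag{4}$$

*The test $\psi^\star$ attains this maximum, and $\phi^\star$ attains the supremum in Equation 1.*

Each of the two populations supplies half of the proof. On the constant population, raising $q$ can only turn a factor $w(1,0)$ into the smaller factor $w(1,1)$, which gives validity. On the three-point population, $\Lambda$ is the likelihood ratio, which gives optimality. Appendix A contains the complete argument.

## 5 The Sample Requirement from an Expected P-Value

We next ask how large $n$ must be to reach a target power $1-\beta$. Let $n^\star$ be the least $n$ at which some valid test has this power throughout $\mathcal P_{\mu,r}$. Define $n^\star_{\rm all}$ in the same way, with validity required at every positive mean exposure.

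The sampling test of Anonymous (2027) uses neither $\mu$ nor $r$. With $F_{m,\alpha}$ the distribution function of $\mathrm{Bin}(m,\alpha)$, it sets $p_T=F_{N,\alpha}(K)$ if $N\ge5$ and $p_T=1$ otherwise, and it certifies when $p_T\le\delta$. Let $n_T$ be the least $n$ at which it reaches the target power.

**Proposition 2** (Failure probability of the sampling test)**.** *The sampling test is valid at every positive mean exposure. Put*

$$g=\Big(\sqrt{\alpha(1-r)}-\sqrt{r(1-\alpha)}\Big)^2,\qquad M=\max\{1/\delta,\,(1-\alpha)^{-4}\}.$$

*Then every $P\in\mathcal P_{\mu,r}$ satisfies*

$$\Pr\nolimits_P(p_T>\delta)\le M(1-\mu g)^n.\tag{5}$$

Given the retained set, the binomial p-value has mean at most $(1-g)^N$. This expression can be averaged exactly over $N$, so no concentration bound for the retained count is needed. Appendix B proves the proposition and the following consequence, in which $\mathrm{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$ and $0\log0=0$.

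**Corollary 3** (Order of the budget; Anonymous, 2027, Corollary 3)**.** *Let $\beta\in(0,1)$ and $\delta\le(1-\beta)/2$. Then*

$$c_\beta\,\frac{\log(1/\delta)}{\mu\,\mathrm{kl}(r,\alpha)}\le n^\star\le n^\star_{\rm all}\le n_T\le C_{\alpha,\beta}\,\frac{\log(1/\delta)}{\mu\,\mathrm{kl}(r,\alpha)},\tag{6}$$

*where*

$$c_\beta=\frac{\mathrm{kl}(1-\beta,(1-\beta)/2)}{\log(2/(1-\beta))}>0,\qquad C_{\alpha,\beta}=\frac4{1-\alpha}\left(1+\frac{1-\log[\beta(1-\alpha)^4]}{\log2}\right).$$

*Since $C_{\alpha,\beta}$ increases with $\alpha$, the constants $c_\beta$ and $C_{1/2,\beta}$ serve for all $\alpha\le1/2$.*

Table 1 evaluates Equation 5 in the three settings tabulated in the main text of the original paper. The shorter argument gives a smaller sufficient budget in each.

Table 1: Budgets for $\delta=.05$ and $\beta=.2$. The optimum, the test budget, and the earlier bound are quoted from Anonymous (2027, Table 1). The last column is the least $n$ with $M(1-\mu g)^n\le\beta$.

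| $\mu$ | $r$ | $\alpha$ | $n^\star$ | $n_T$ | Earlier sufficient bound | Equation 5 |
|---|---|---|---|---|---|---|
| 1 | 0 | .1 | 27 | 29 | 360 | 44 |
| .5 | .05 | .3 | 27 | 34 | 292 | 75 |
| .25 | .1 | .5 | 31 | 42 | 296 | 90 |

## 6 Discussion and Conclusion

A test whose behavior is the same across a class can be analyzed on the simplest member of that class. Table 2 lists the steps of the earlier proofs that this choice and the expected p-value remove.

Table 2: Steps in Anonymous (2027) and their replacements. Equation and lemma numbers in the middle column refer to that paper.

| Task | Earlier proof | Present proof |
|---|---|---|
| Likelihood ratio | Joint mass of $(N,K)$, with a separate support at $\mu=1$ (Eq. 20) | $Q_r=wQ_\alpha$ at three points |
| Monotone statistic | Ratios of consecutive values, with a separate case at $r=0$ (Eq. 23) | $w(1,1)<w(1,0)$ |
| Composite null | Conditional binomial law, an auxiliary coupling, and an average over $N$ | The test itself, run on constant data |
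| Sufficient budget | Three Chernoff bounds, a midpoint threshold, and a union bound (Eqs. 47, 49, 50) | One expected p-value |
| Entropy comparison | Integral representation and two ranges of $\alpha$ (Lemma 7) | $\log x\le x-1$ |

The earlier proof of the exact theorem is already elementary, and ours shares its rounding and Neyman–Pearson steps. The saving there is the whole analysis of the count experiment. The saving is larger for the sample requirement, whose upper bound now follows from a different argument. As in the original result, the exact optimum assumes known $\mu$ and a specified $r$. For unknown mean exposure, only the order of the budget is determined.

## AI USE STATEMENT

An AI model developed the proofs and wrote this paper. The proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

Appendices A and B prove all three results from the definitions. No simulation is used. The last column of Table 1 is $\lceil\log100/[-\log(1-\mu g)]\rceil$, with $g=.1$, $g\approx.12025$, and $g=.2$.

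## A EXACT MINIMAX POWER

This section proves the main theorem. After calibrating the test, we check validity on the constant population and optimality on the three-point population.

*Proof of Theorem 1.* Among the finitely many values of $\Lambda$, let $c$ be the largest with $\Pr_\alpha(\Lambda\ge c)\ge\delta$. Then $c\ge0$ and $\Pr_\alpha(\Lambda>c)<\delta$, so some $\theta\in[0,1]$ gives $\mathbb E_\alpha\psi^\star=\delta$. Now fix any calibrated pair $(c,\theta)$.

*Validity.* Under any $P\in\mathcal P_{\mu,q}$, the $Y_i$ are i.i.d. on $\mathcal Y$ with $\mathbb ET_i=\mathbb Ee_i=\mu$ and $\mathbb EB_i=\mathbb E[e_iL_i]=\mu q$. Their law is therefore $Q_q$, and

$$\mathbb E_P\phi^\star=\mathbb E_q\psi^\star\qquad\text{for every }P\in\mathcal P_{\mu,q}.\tag{7}$$

Take $P$ to be the point mass at $(\mu,q)$ and hold the coins in Equation 2 fixed. Raising $q$ can change a $Y_i$ only from $(1,0)$ to $(1,1)$. Since $0\le w(1,1)<w(1,0)$, this cannot increase $\Lambda(Y)$, and hence cannot increase $\psi^\star(Y)$. Averaging over the coins shows that $\mathbb E_q\psi^\star$ is nonincreasing in $q$. It is thus at most $\delta$ for $q\ge\alpha$. So $\psi^\star$ is feasible in Equation 4, and $\phi^\star$ is valid by Equation 7.

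*Optimality.* At each of the three points, $Q_r=wQ_\alpha$, so $Q_r^{\otimes n}=\Lambda Q_\alpha^{\otimes n}$. A test $\phi$ that is feasible in either problem has $\mathbb E_\alpha\phi\le\delta$, because $Q_\alpha\in\mathcal P_{\mu,\alpha}$. Its objective is at most $\mathbb E_r\phi$, because $Q_r\in\mathcal P_{\mu,r}$. Finally,

$$\mathbb E_r\phi=c\,\mathbb E_\alpha\phi+\mathbb E_\alpha[(\Lambda-c)\phi]\le c\delta+\mathbb E_\alpha(\Lambda-c)_+,\tag{8}$$

with equality for $\psi^\star$. By Equation 7, $\phi^\star$ has this same power on all of $\mathcal P_{\mu,r}$. Both problems therefore attain the right side of Equation 8. □

## B THE SAMPLE REQUIREMENT

This section first bounds the failure probability of the sampling test. It then converts that bound into a budget and proves the matching lower bound.

### B.1 Validity and failure probability

The p-value depends only on the rounded sample, whose law is the same throughout $\mathcal P_{\mu,q}$. We may again work with the constant population.

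*Proof of Proposition 2.* Take the point mass at $(\mu,q)$ and condition on $U=(U_1,\dots,U_n)$. The retained set is then fixed, and $K$ is a sum of $N$ independent indicators $\mathbf 1\{V_i<q\}$. At $q=\alpha$, its distribution function is $F_{N,\alpha}$, so $\Pr(F_{N,\alpha}(K)\le\delta\mid U)\le\delta$. Raising $q$ can only raise $K$, and $p_T\ge F_{N,\alpha}(K)$. This proves validity, whatever the value of $\mu$.

Now take $q=r$, and put $a=\alpha(1-r)$ and $b=r(1-\alpha)$. Then $0\le b<a\le\alpha$, so $g=(\sqrt a-\sqrt b)^2\in(0,\alpha]$. Given $U$, let $K'\sim\mathrm{Bin}(N,\alpha)$ be independent of $K$. For every $z\ge1$,

$$\mathbb E[F_{N,\alpha}(K)\mid U]=\Pr(K'\le K\mid U)\le\mathbb E[z^{K-K'}\mid U]=\big[(1-r+rz)(1-\alpha+\alpha/z)\big]^N.\tag{9}$$

The bracket equals $1-a-b+a/z+bz$. Because $a>b$, its infimum over $z\ge1$ is $1-a-b+2\sqrt{ab}=1-g$. It follows that

$$\Pr(p_T>\delta\mid U)\le M(1-g)^N.$$

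For $N\ge5$, this is Markov's inequality with $M\ge1/\delta$. For $N\le4$, the right side is at least $M(1-\alpha)^4\ge1$. Taking expectations and using $\mathbb E(1-g)^N=\prod_i\mathbb E(1-g)^{T_i}=(1-\mu g)^n$ gives Equation 5. □

### B.2 Matching upper and lower budgets

It remains to relate the budgets to $\mathrm{kl}(r,\alpha)$. Both directions use the inequality $\log x\le x-1$.

*Proof of Corollary 3.* The two middle inequalities in Equation 6 follow from the definitions and the validity statement of Proposition 2.

*Upper bound.* With $a$ and $b$ as above, $\alpha-r=a-b$. Applying $\log x\le x-1$ to both terms of the relative entropy gives

$$\mathrm{kl}(r,\alpha)\le\frac{(\alpha-r)^2}{\alpha(1-\alpha)}=\frac{g\,(\sqrt a+\sqrt b)^2}{\alpha(1-\alpha)}\le\frac{4g}{1-\alpha}.$$

The right side of Equation 5 is at most $\beta$ once $n\mu g\ge\log(M/\beta)$. Since $\mu g\le1$, rounding up to an integer yields

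$$n_T\le\frac{1+\log(M/\beta)}{\mu g}\le\frac4{1-\alpha}\cdot\frac{\log(1/\delta)+1-\log[\beta(1-\alpha)^4]}{\mu\,\mathrm{kl}(r,\alpha)}.$$

The constant $C_{\alpha,\beta}$ follows from $\log(1/\delta)\ge\log2$.

*Lower bound.* Put $p=1-\beta$. A valid test $\phi$ with the target power has $\mathbb E_\alpha\phi\le\delta$ and $\mathbb E_r\phi\ge p$. Set

$$s=\phi\log\frac p\delta+(1-\phi)\log\frac{1-p}{1-\delta}.$$

Since $p>\delta$, these two constraints and the convexity of the exponential give

$$\mathbb E_rs\ge\mathrm{kl}(p,\delta),\qquad \mathbb E_\alpha\exp(s)\le\frac p\delta\,\mathbb E_\alpha\phi+\frac{1-p}{1-\delta}\,(1-\mathbb E_\alpha\phi)\le1.$$

We also have $\Lambda s\le\Lambda\log\Lambda-\Lambda+\exp(s)$. This is $\log x\le x-1$ at $x=\exp(s)/\Lambda$, and it is trivial when $\Lambda=0$. Taking $\mathbb E_\alpha$ and using $\mathbb E_\alpha\Lambda=1$, we obtain

$$\mathrm{kl}(p,\delta)\le\mathbb E_rs\le\mathbb E_r\log\Lambda=n\mu\,\mathrm{kl}(r,\alpha).\tag{10}$$

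Finally, $f(t)=\mathrm{kl}(p,\exp(-t))$ differs by a constant from $pt-\beta\log(1-\exp(-t))$, so it is convex on $(0,\infty)$. It vanishes at $t_0=\log(1/p)>0$ and is positive at $t_1=\log(2/p)$. For $t=\log(1/\delta)\ge t_1$, therefore,

$$\mathrm{kl}(p,\delta)=f(t)\ge f(t_1)\,\frac{t-t_0}{t_1-t_0}\ge f(t_1)\,\frac t{t_1}=c_\beta\log(1/\delta).$$

Together with Equation 10 at $n=n^\star$, this proves the first inequality in Equation 6. □
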